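# The input cost of prescribed performance: an exact criterion and a model-free funnel controller that meets it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the control input must grow if a tracking error is to stay in a fixed performance funnel under maneuvers and unmatched disturbances of unknown size $D$. The plants are multivariable strict-feedback systems of order $r\ge2$ with bounded, uniformly sign-definite gains, stable internal dynamics and a weighted polynomial growth bound. For each such plant and each nondecreasing $U$, a causal controller with peak input at most $U(D)$ for all large $D$ exists if and only if $\int^\infty (s/U(s))^{1/(r-1)}ds<\infty$. In that case the bound is met by a memoryless funnel controller which knows neither the plant nor its control directions. Thus $D^r(\log D)^p$ is attainable exactly for $p>r-1$. In contrast, on a chain of integrators with constant funnel widths, the customary recursive design needs an input of order at least $D^{3^{r-1}}$ with the usual funnel gain, and an $(r-1)$-fold exponential with the logarithmic error transformation. For a reentry vehicle model with a speed margin, our controller bounds the rudder angle by a multiple of the inverse cube of the current funnel width. This exponent is optimal.

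## I. INTRODUCTION

A reentry vehicle (RV) has to follow rapid maneuvers accurately, with poorly known aerodynamics and a rudder of limited range. Funnel control [2] and prescribed performance control (PPC) [3] suit the first two requirements, since they keep the error within given bounds without a model; see the survey [4]. They do so by raising the gain as far as necessary, which conflicts with the third.

Guo, Gu, Han, Guo and Berger [1] applied a recursive funnel controller to an RV with disturbances in every equation. To suppress input peaks, they widen the funnel at the planned maneuvers. They support this device by simulation and leave guarantees under input constraints open. Behind their problem lies a basic question: how much input does prescribed performance require, and how much more is needed when the plant and the size of the maneuver are unknown?

Most earlier answers give sufficient input levels for particular controllers [5]–[8]. Other designs relax the funnel while the actuator saturates [9], [10]. The closest comparison with a necessary level that we know is by Dong, Guo and Berger [11]. For a scalar second-order plant with matched uncertainty of known size, they compare the minimal braking input with a sufficient feedback level. We know of no matching bounds for controllers of arbitrary order that must cope with unmatched disturbances of unknown size.

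Let $D$ bound the reference, its speed and the disturbances. For the strict-feedback plants of order $r\ge2$ in Assumption 2 below, our contributions are the following.

- We prove that a nondecreasing bound $U(D)$ on the peak input can be met for all large $D$ only if
$$\int_1^\infty\Big(\frac{s}{U(s)}\Big)^{1/(r-1)}ds<\infty. \tag{1}$$
This holds for every plant in the class and every causal controller, even one that knows the model and measures the disturbances.
- Whenever (1) holds, we construct one memoryless, model-free funnel controller that meets the bound on the whole class, beyond a threshold for $D$ that depends on the plant. Knowledge of the model therefore does not improve the attainable growth. Knowledge of $D$ improves it only to $D^r$.
- We show that the recursions of [1] and [3], with constant funnel widths, are far from optimal on a chain of integrators. For $r=4$, the order of the RV model, they need at least $cD^{27}$ and $\exp\exp\exp(cD)$, respectively, whereas $D^4(\log D)^{3+\epsilon}$ suffices.

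We also obtain a pointwise rudder bound of optimal order for the RV of [1]. For $r=2$, (1) is the negation of Nagumo's growth condition from the theory of boundary value problems [12].

Section II formulates the problem. Section III gives the controller and its stability analysis, and Section IV proves optimality. Section V contains the applications and Section VI concludes.

## II. PROBLEM FORMULATION

### A. Plant Dynamics

The yaw channel model of [1] is
$$\begin{aligned}\dot y_0&=-V\sin y_1+\Delta_0,&\dot y_2&=y_3+c_1+c_2y_2+\Delta_2-\Delta_1,\\ \dot y_1&=-c_1-c_2y_2+\Delta_1,&\dot y_3&=c_3+c_4y_2+c_5u+\Delta_3.\end{aligned}\tag{2}$$
Here $y_0$ is the controlled position, $y_1$ the deflection angle, $y_2$ the sideslip angle, $y_3$ the yaw rate, $u$ the rudder angle and $V>0$ the speed. The disturbances $\Delta_i$ are measurable and bounded.

We return to (2) in Section V. The general theory concerns
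$$\begin{aligned}\dot x_i&=f_i(t,x,z)+G_i(t,x,z)\,x_{i+1}+d_i(t),\qquad i=1,\dots,r,\\ \dot z&=f_0(t,x_1,z)+d_0(t),\end{aligned}\tag{3}$$
with $r\ge2$, $x_i\in\mathbb R^m$, output $x_1$, input $x_{r+1}=u$ and a finite-dimensional internal state $z$. The state $x=(x_1,\dots,x_r)$ is measured and $z$ is not. The functions $f_i,G_i$ are measurable in $t$, locally bounded, and locally Lipschitz in $(x,z)$, uniformly on bounded time intervals.

The *data* are a bounded Lipschitz reference $y_{\rm ref}$ and an essentially bounded disturbance $d=(d_0,\dots,d_r)$. Relations involving derivatives are understood almost everywhere.

### B. Funnel Boundary

Let $\mathcal B$ be the set of bounded Lipschitz functions on $[0,\infty)$ with positive infimum. A boundary $\rho\in\mathcal B$ prescribes the funnel
$$|x_1(t)-y_{\rm ref}(t)|<\rho(t),\qquad t\ge0 .$$
No monotonicity is required, so time-triggered widening as in [1] is allowed. We write $\bar\rho$ for an upper bound of $\rho$.

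### C. Control Objective

The first objective is to keep the error in the funnel, with all signals bounded, for all data. The second is to do so with as little input as possible.

To compare controllers we fix $\rho$ and take $x(0)=0$, $z(0)=0$. Let $\mathcal D(D)$ be the set of data with $y_{\rm ref}(0)=0$ and
$$\|y_{\rm ref}\|_\infty,\ \|\dot y_{\rm ref}\|_\infty,\ \|d_0\|_\infty,\dots,\|d_r\|_\infty\le D .$$
A *causal strategy* for a given plant assigns to the data a global solution $(x,z,u)$ of (3), in such a way that data which agree on $[0,T]$ give solutions which agree on $[0,T]$. It may use the model, the full state, the past and present data, and unlimited memory. It has no preview.

A strategy *attains* a nondecreasing function $U:[1,\infty)\to(0,\infty)$ if it keeps the error in the funnel for all data, and $\|u\|_\infty\le U(D)$ holds on $\mathcal D(D)$ for all sufficiently large $D$.

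## III. FUNNEL CONTROLLER DESIGN

### A. Control Law

The first objective needs only Assumption 1. The input bounds need the stronger Assumption 2. The controller knows none of the quantities appearing in them.

**Assumption 1.** There are signs $\sigma_i\in\{\pm1\}$ and a nondecreasing $b:[0,\infty)\to[1,\infty)$ such that, with $S_i=|z|+|x_1|+\dots+|x_i|$,
$$|f_i|\le b(S_i),\qquad\|G_i\|\le b(S_i),\qquad\sigma_iv^\top G_iv\ge|v|^2/b(S_i)$$
for $i=1,\dots,r$ and all $v\in\mathbb R^m$. Every solution satisfies $|z(t)|\le b\big(|z(0)|+\sup_{[0,t]}|x_1|+\|d_0\|_\infty\big)$.

**Assumption 2.** There are signs $\sigma_i$ and $K\ge1$ such that $\|G_i\|\le K$, $\sigma_iv^\top G_iv\ge|v|^2/K$ and
$$|f_i|\le K\Big(1+|z|+|x_1|+\sum_{j=2}^i|x_j|^{i/(j-1)}\Big)\tag{4}$$
for $i=1,\dots,r$. Every solution satisfies $|z(t)|\le K\big(1+|z(0)|+\sup_{[0,t]}|x_1|+\|d_0\|_\infty\big)$.

Condition (4) admits triangular nonlinearities of linear growth, and also the quadratic velocity terms of mechanical systems.

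Put $\eta=1/(2r)$. A *gauge* is a $C^1$ function $L:[1,\infty)\to(0,\infty)$ with
$$|sL'(s)|\le\eta L(s),\qquad W(1)=1,\quad\text{where } W(s):=\int_s^\infty\frac{d\theta}{\theta L(\theta)}.\tag{5}$$
For $\epsilon>0$ and $a=2r(1+\epsilon)$, an example is
$$L(s)=\frac a\epsilon\Big(1+\frac{\log s}a\Big)^{1+\epsilon},\qquad W^{-1}(k^{-2})=\exp\big(a(k^{2/\epsilon}-1)\big).\tag{6}$$

Choose a gauge and a basic rate $\lambda\in\mathcal B$, for instance $\lambda\equiv1$. Starting from $\alpha_0=y_{\rm ref}$, $\rho_1=\rho$ and $P_0=Q_0=1$, define for $i=1,\dots,r$
$$\begin{aligned}e_i&=x_i-\alpha_{i-1},&\varpi_i&=e_i/\rho_i,&k_i&=(1-|\varpi_i|^2)^{-1},\\ \kappa_i&=W^{-1}(k_i^{-2}),&P_i&=P_{i-1}\kappa_i,&Q_i&=Q_{i-1}L(\kappa_i),\\ \nu_i&=\lambda P_iQ_{i-1},&\alpha_i&=-N_i\nu_ie_i,&\rho_{i+1}&=\nu_i\rho_i/k_i,\end{aligned}\tag{7}$$
and apply $u=\alpha_r$. Here $N_i=\cos(\log P_i)$. If $\sigma_i$ is known, one may take $N_i=\sigma_i$ instead. The law is defined on the relatively open set $\mathcal O$ of all $(t,x,z)$ with $|\varpi_i|<1$ for every $i$. It has no internal state and uses no derivatives.

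Only the output funnel is prescribed. The auxiliary width $\rho_{i+1}$ grows almost in proportion to the amplitude $\nu_i\rho_i$ of the virtual control, so the next loop has to deliver only relative accuracy. As a result the *product* $P_r$ of all gains $\kappa_i$ will stay of order $D$.

Several ingredients are known. The gain $k_i$ is that of [1], [2], and the normalized recursion used below has the form of the one in [13]. Probing the control direction goes back to Nussbaum [14]; static versions appear in [13], [15]. Scaling successive states by powers of a gain is standard in high-gain design [16]. What is new here is the choice of the state-dependent widths and gains in (7), and the estimate of their product.

*Remark 1.* Any initial state with $|e_1(0)|<\rho(0)$ can be admitted. For $i\ge2$, shift $x_i$ by a constant, chosen successively so that $e_i(0)=0$. This preserves both assumptions, with different $b$ and $K$.

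We record some elementary facts. For $s,c\ge1$, integrating (5) gives
$$c^{-\eta}\le\frac{L(cs)}{L(s)}\le c^\eta,\qquad W(cs)\ge c^{-\eta}W(s),\qquad L(s)W(s)\ge2r.\tag{8}$$
Since $W(\kappa_i)=k_i^{-2}$, it follows that
$$1\le k_i\le\kappa_i,\qquad k_i^2\le L(\kappa_i),\qquad\frac{d}{dt}\log\kappa_i=\frac{4L(\kappa_i)}{k_i}\varpi_i^\top\dot\varpi_i.\tag{9}$$
The logarithmic derivatives of $k_i$ and $L(\kappa_i)$ are no larger in modulus than that of $\kappa_i$. With $\nu_0=\lambda$, (7) and (9) give
$$\nu_{i-1}\le\frac{\rho_{i+1}}{\rho_i}\le\nu_i,\qquad\rho_i\ge\lambda^{i-1}\rho,\qquad|x_{i+1}|\le2\nu_i\rho_i=2k_i\rho_{i+1}\quad(i<r).\tag{10}$$
Finally, by (8), the function
$$\Phi(s)=s^rL(s)^{r-1}W(s)^{1/2}\tag{11}$$
is increasing and satisfies $\Phi(cs)\le c^{r+1}\Phi(s)$.

### B. Stability Analysis

**Theorem 1.** *Consider (3) under (7), with $\rho,\lambda\in\mathcal B$, arbitrary data and $|\varpi_i(0)|<1$ for all $i$.*

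*(i) Under Assumption 1, the unique maximal solution is global, $\sup_{t\geq0}|\varpi_i(t)|<1$ for all $i$, and $x,z,u$ are bounded.*

*(ii) Let Assumption 2 hold and put $H=1+|z(0)|+\|y_{\rm ref}\|_\infty+\|d_0\|_\infty$. Let the constant $\Sigma\ge P_r(0)$ satisfy*
$$|\dot\lambda|\le\Sigma\lambda^2,\qquad|\dot\rho|+|\dot y_{\rm ref}|\le\Sigma\lambda\rho,\qquad H+|d_i|\le\Sigma\lambda^i\rho\quad(1\le i\le r).\tag{12}$$
*Then, with $C$ depending only on $r,K,L,\bar\rho$,*
$$|u(t)|\le C\rho(t)\lambda(t)^r\,\Phi(\Sigma)\qquad\text{for all }t\ge0.\tag{13}$$

The proof uses two lemmas. Write $F_1=f_1+d_1-\dot y_{\rm ref}$ and $F_i=f_i+d_i$ for $i\ge2$. The first lemma allows a small input mismatch, which is needed in Section V-C.

**Lemma 1.** *Let $n\le r$ and $K,\Sigma\ge1$. Consider a solution of (3) on $[0,T)$ with graph in $\mathcal O$ and $|u-\alpha_r|\le\nu_r\rho_r/(8K^2)$. Suppose that along it, for $i\le n$,*
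$$\begin{gathered}\|G_i\|\le K,\qquad\sigma_iv^\top G_iv\ge|v|^2/K,\qquad|F_i|\le K\lambda\rho_iQ_{i-1}(\Sigma+P_{i-1}),\\ P_n(0)\le\Sigma,\qquad|\dot\lambda|\le\Sigma\lambda^2,\qquad|\dot\rho|\le\Sigma\lambda\rho.\end{gathered}\tag{14}$$
*Then $P_n\le C\Sigma$, where $C$ depends only on $r,K,L$. Moreover, $\dot\varpi_n$, $\dot N_n$ and $\frac d{dt}\log(\nu_n\rho_n)$ are bounded in norm by $C\lambda\Sigma Q_n$.*

*Proof.* Put $q_i=N_ik_i\varpi_i$, $q_0=0$ and $k_0=1$. We show by induction on $i\le n$ that
$$P_i\le C\Sigma,\qquad|\dot q_i|\le C\lambda\Sigma Q_i,\qquad\Big|\frac{\dot g}g\Big|\le C\lambda\Sigma\frac{Q_i}{k_i}\quad\text{for }g\in\{P_i,Q_i,\rho_{i+1}\}.\tag{15}$$
For $i=0$ this follows from (14). Assume it for $i-1$.

***Step 1:*** *Error dynamics.* Let $X_1=e_1$ and $X_i=x_i$ for $i\ge2$. Then
$$\varpi_i=X_i/\rho_i+q_{i-1},\qquad|X_i|\le2k_{i-1}\rho_i .$$
Furthermore $x_{i+1}=\nu_i\rho_i(w_i-N_i\varpi_i)$, where $w_i=\varpi_{i+1}/k_i$ for $i<r$ and $|w_r|\le1/(8K^2)$. Hence
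$$\dot\varpi_i=\lambda Q_{i-1}\big[P_iG_i(w_i-N_i\varpi_i)+E_i\big],\tag{16}$$
where
$$\lambda Q_{i-1}E_i=\frac{F_i}{\rho_i}-\frac{\dot\rho_i}{\rho_i}\frac{X_i}{\rho_i}+\dot q_{i-1}.$$
By (14) and the induction hypothesis, there is $A\ge1$, depending only on $r,K,L$, with
$$|E_i|\le A\Sigma,\qquad P_{i-1}\le A\Sigma,\qquad|\dot P_{i-1}/P_{i-1}|\le A\lambda\Sigma Q_{i-1}.$$

***Step 2:*** *A barrier for the product $P_i$.* Let
$$B=A\max\big\{16K,\ W^{-1}\big((8K^2)^{-2}\big)\big\},$$
and choose $p\in[B\Sigma,e^{2\pi}B\Sigma]$ with $\sigma_i\cos(\log p)=1$. Consider a time at which $p\le P_i\le2p$. Then $\sigma_iN_i\ge\cos(\log2)>1/2$. Also $\kappa_i=P_i/P_{i-1}\ge B/A$, so $k_i\ge8K^2$ and $|\varpi_i|^2\ge1/2$. Therefore
$$\varpi_i^\top G_i(w_i-N_i\varpi_i)\le\frac1{8K}-\frac1{4K}=-\frac1{8K}.$$
Now (16) gives $\varpi_i^\top\dot\varpi_i\le-A\lambda\Sigma Q_{i-1}$, and (9) gives
$$\frac d{dt}\log P_i\le A\lambda\Sigma Q_{i-1}\Big(1-\frac{4L(\kappa_i)}{k_i}\Big)<0 .$$
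The function $P_i$ is locally absolutely continuous and $P_i(0)\le\Sigma\le p$. Hence $P_i\le p$ on $[0,T)$.

***Step 3:*** *Derivative bounds.* By Step 2 and (16), $|\dot\varpi_i|\le C\lambda\Sigma Q_{i-1}$. By (9), the logarithmic derivatives of $\kappa_i,k_i,L(\kappa_i)$ are at most $C\lambda\Sigma Q_i/k_i$ in modulus. Since $Q_i/k_i\ge Q_{i-1}\ge1$, the same bound holds for the logarithmic derivatives of $P_i,Q_i,\nu_i\rho_i,\rho_{i+1}$, and for $\dot N_i$. Finally,
$$|\dot q_i|\le k_i\big(|\dot N_i|+|\dot k_i/k_i|+|\dot\varpi_i|\big)\le C\lambda\Sigma Q_i .$$
This proves (15) and the remaining assertions. ∎

**Lemma 2.** *On $\mathcal O$, with $C$ depending only on $r,L,\bar\rho$,*
$$|\alpha_r|\le C\rho\lambda^r\Phi(P_r),\qquad|x_j|^{i/(j-1)}\le C\lambda\rho_iP_{i-1}Q_{i-1}\quad(2\le j\le i\le r).$$

*Proof.* By (7),
$$|\alpha_r|\le\nu_r\rho_r\le\frac{\rho\lambda^r}{k_1}\prod_{i=1}^rP_iQ_{i-1}.$$
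Put $\chi=\kappa_2\cdots\kappa_r=P_r/\kappa_1\ge1$. Then $\prod_iP_i\le P_r^r/\chi$. For $2\le i\le r$, (8) gives
$$Q_{i-1}\le L(1)^rL(\kappa_1)\chi^\eta\le L(1)^rL(P_r)\chi^{2\eta},\qquad k_1^{-1}=W(\kappa_1)^{1/2}\le W(P_r)^{1/2}\chi^{\eta/2}.$$
The total exponent of $\chi$ is $-1+2\eta(r-1)+\eta/2<0$. This proves the first estimate.

By (10), we have $|x_j|\le2k_{j-1}\rho_j\le2\bar\rho\,\nu_{j-1}^{j-1}$ and $\rho_j\nu_{j-1}^{i-j}\le\rho_i$. Thus
$$|x_j|^{i/(j-1)}=|x_j|\,|x_j|^{(i-j+1)/(j-1)}\le Ck_{j-1}\rho_j\nu_{j-1}^{i-j+1}\le Ck_{j-1}\nu_{j-1}\rho_i .$$
By (9), $k_{j-1}\nu_{j-1}\le\lambda P_{j-1}Q_{j-1}\le\lambda P_{i-1}Q_{i-1}$, which proves the second estimate. ∎

*Proof of Theorem 1.*

***Step 1:*** *Local solution.* On $\mathcal O$ the closed loop is measurable in time, locally bounded and locally Lipschitz in the state. It has a unique maximal solution on some $[0,t_f)$. If $t_f<\infty$, the graph of this solution lies in no compact subset of $\mathcal O$.

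***Step 2:*** *Assertion (i).* Since $|e_1|<\rho$, both $x_1$ and $z$ are bounded. Suppose that $P_{n-1}$ is bounded, which is true for $n=1$. By (7) and (10), $x_1,\dots,x_n$ are bounded. Assumption 1 then gives bounds for $F_i$ and the gain conditions in (14), for $i\le n$ and some $K$. Since $\lambda\rho_iQ_{i-1}\ge\lambda^i\rho$ has a positive infimum, all of (14) holds for large $\Sigma$. By Lemma 1, $P_n$ is bounded.

By induction $P_r$ is bounded. So $x$ and $u$ are bounded, and $|\varpi_i|\le\varepsilon<1$ for all $i$. The state $x$ is a continuous function of $(t,\varpi_1,\dots,\varpi_r)$. If $t_f$ were finite, the graph would therefore lie in a compact subset of $\mathcal O$. Hence $t_f=\infty$.

***Step 3:*** *Assertion (ii).* Assumption 2 implies Assumption 1 and gives $1+|z|+|x_1|\le CH$. By (4) and Lemma 2,
$$|f_i|\le CH+C\lambda\rho_iP_{i-1}Q_{i-1}.$$
Together with (12) and $\lambda^i\rho\le\lambda\rho_i$, this yields (14) for $n=r$, with $K$ replaced by some $K'$ depending only on $r,K,L,\bar\rho$. Lemma 1 gives $P_r\le C\Sigma$. Lemma 2 and the properties of $\Phi$ now give (13). ∎

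*Remark 2.* Estimate (13) quantifies time-triggered widening. Suppose the mission plan provides $\bar v\in\mathcal B$ which dominates $\rho$, $|\dot\rho|+|\dot y_{\rm ref}|$ and all $H+|d_i|$, and suppose $\rho/\bar v$ has Lipschitz constant at most one. With $\lambda=\bar v/\rho$, (12) holds for $\Sigma=P_r(0)$. Hence
$$|u(t)|\le C\,\Phi(P_r(0))\,\frac{\bar v(t)^r}{\rho(t)^{r-1}} .$$
If the plan underestimates the maneuver, the error still stays in the funnel by (i).

## IV. OPTIMALITY ANALYSIS

### A. A Lower Bound for All Causal Controllers

The reference below doubles its speed whenever the plant begins to catch up. Each doubling uses up a part of the funnel, and these parts must be summable.

**Theorem 2.** *Let (3) satisfy Assumption 2 and put $D_0=4K(1+K)(1+3\bar\rho)$. Let $U$ be nondecreasing and $D>D_0$. Suppose a causal strategy keeps the error in the funnel, with $\|u\|_\infty\le U(s)$, on $\mathcal D(s)$ for every $s\in[D_0,D]$. Then, with $C$ depending only on $r$ and $K$,*
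$$\int_{D_0}^D\Big(\frac s{\max\{U(s),s^r\}}\Big)^{1/(r-1)}ds\le C\bar\rho.\tag{17}$$

*Proof.* Replace $U(s)$ by $\max\{U(s),s^r\}$. We use only $d=0$ and $y_{\rm ref}=\gamma(t)v$, with a fixed unit vector $v$ and $0\le\gamma\le2\bar\rho$. Then $|x_1|\le3\bar\rho$, and so $K(1+|z|+|x_1|)\le D_0/4$.

***Step 1:*** *Nested boxes.* For $j\ge0$ and $2\le i\le r$ let
$$D_j=2^jD_0,\qquad\omega_j=\Big(\frac{U(D_j)}{D_j}\Big)^{1/(r-1)}\ge D_j,\qquad b_{ij}=\frac{D_j\omega_j^{i-2}}{4K}.$$
We have $4Kb_{ij}=D_j^{(r+1-i)/(r-1)}U(D_j)^{(i-2)/(r-1)}$. Hence $b_{ij}\le\theta b_{i,j+1}$ with $\theta=2^{-1/(r-1)}$.

Let $D_j\le D$ and $\|\dot\gamma\|_\infty\le D_j$, so that $|u|\le D_j\omega_j^{r-1}$. Suppose that $|x_i|\le b_{ij}$ for all $i\ge2$. Then, for $2\le l\le i$,
$$|x_l|^{i/(l-1)}\le(D_j/\omega_j)^{i/(l-1)}\omega_j^i\le D_j\omega_j^{i-1}.$$
At such times, (3) and (4) give
$$|\dot x_1|\le D_j/2,\qquad|\dot x_i|\le4K^2(r+1)\,\omega_jb_{ij}\quad(2\le i\le r).\tag{18}$$

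***Step 2:*** *The maneuver.* We construct times $0=t_0<t_1<\cdots$ and a function $\gamma$ with $\gamma(0)=0$ and slope $D_j$ on $[t_j,t_{j+1}]$, such that
$$\gamma(t_j)<2\bar\rho,\qquad|x_1(t_j)|\le\gamma(t_j)/2,\qquad|x_i(t_j)|\le\theta b_{ij}\quad(i\ge2).\tag{19}$$
This holds for $j=0$. Given (19) and $D_j\le D$, continue $\gamma$ with slope $D_j$ until it reaches $2\bar\rho$, and keep it constant afterwards. By causality the response on $[0,t_j]$ is unchanged.

While $\gamma$ rises and all $|x_i|\le b_{ij}$, (18) gives $|x_1|\le\gamma/2$. Hence $\gamma/2\le|x_1-y_{\rm ref}|<\bar\rho$. So there is a first time $t_{j+1}>t_j$ at which $|x_i|=b_{ij}$ for some $i\geq2$, and it occurs before $\gamma$ reaches $2\bar\rho$. Then (19) holds for $j+1$, and (18) gives
$$t_{j+1}-t_j\ge\frac c{\omega_j},\qquad c=\frac{1-\theta}{4K^2(r+1)} .$$

***Step 3:*** *Summation.* Summing over all $j$ with $D_j\le D$, we obtain
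$$c\sum_jD_j/\omega_j\le\sum_jD_j(t_{j+1}-t_j)<2\bar\rho .$$
The integral of the integrand in (17) over $[D_j,2D_j]$ is at most $2D_j/\omega_j$. This proves (17) with $C=4/c$. ∎

### B. The Exact Criterion

**Theorem 3.** *Let $r\ge2$, $\rho\in\mathcal B$, and let $U:[1,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.*

*(a) $U$ satisfies (1).*

*(b) For at least one plant satisfying Assumption 2, some causal strategy attains $U$.*

*(c) There is a gauge, depending only on $U$ and $r$, for which (7) with $\lambda\equiv1$ and $N_i=\cos(\log P_i)$ attains $U$ for every plant satisfying Assumption 2.*

*Proof.* Clearly (c) implies (b).

Assume (b). Changing $U$ on a bounded interval, we may apply Theorem 2 for every $D$. So the integral in (17) converges as $D\to\infty$. If $U(s)\le s^r$ for some large $s$, then $[s/2,s]$ contributes at least $1/4$ to that integral. Hence $U(s)>s^r$ for all large $s$, and (a) follows.

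Assume (a). The function $\phi(\theta)=\big(e^{r\theta}/U(e^\theta)\big)^{1/(r-1)}$ is integrable on $[0,\infty)$. Define
$$\tilde\phi(\theta)=\int_0^\infty\frac{\phi(\vartheta)\,d\vartheta}{\cosh(\eta(\theta-\vartheta))},\qquad L(s)=\frac{\int_0^\infty\tilde\phi(\theta)\,d\theta}{\tilde\phi(\log s)}.$$
The function $\tilde\phi$ is positive, smooth and integrable, and $|\tilde\phi'|\le\eta\tilde\phi$. Hence $L$ is a gauge.

Since $U$ is nondecreasing, $\phi\ge e^{-2}\phi(\theta)$ on $[\theta-1,\theta]$ for $\theta\ge1$. Thus $\tilde\phi(\theta)\ge c\,\phi(\theta)$ with some $c>0$, and $s^rL(s)^{r-1}\le CU(s)$ for $s\ge e$.

On $\mathcal D(D)$ we have $P_r(0)=1$, and (12) holds with $\Sigma$ a fixed multiple of $D\ge e$. Theorem 1 gives
$$\|u\|_\infty\le C\Phi(D)\le C'\,W(D)^{1/2}\,U(D).$$
As $W(D)\to0$, this is at most $U(D)$ for large $D$, which proves (c). ∎

In particular, growth $D^r(\log D)^p$ is attainable if and only if $p>r-1$. The explicit gauge (6), with small $\epsilon$, attains it.

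If $D$ is known in advance, the optimal order is $D^r$. Indeed, $\lambda\equiv D$ in Theorem 1 gives $\|u\|_\infty\le CD^r$ on $\mathcal D(D)$. Conversely, (17) with a constant bound $U\equiv M$ gives $D\le e^{C\bar\rho}\max\{D_0,M^{1/r}\}$.

### C. Comparison with Fixed Auxiliary Funnels

Consider the scalar chain $\dot x_1=x_2+d$, $\dot x_i=x_{i+1}$ for $2\le i\le r$, with $x(0)=0$ and $y_{\rm ref}=0$. With constant funnel widths $R_i$, the customary recursion reads
$$e_1=x_1,\qquad e_{i+1}=x_{i+1}+h_i(e_i),\qquad u=-h_r(e_r).\tag{20}$$
Here $h_i:(-R_i,R_i)\to\mathbb R$ is an odd $C^1$ bijection with $h_i'>0$, convex on $[0,R_i)$. Up to positive factors, [1] uses $h_i(e)=e/(1-e^2/R_i^2)$ and [3] uses $h_i(e)=\log\frac{R_i+e}{R_i-e}$.

**Theorem 4.** *Let $g_i=h_i'\circ h_i^{-1}$, $B_1=D$ and $B_{i+1}=(B_i/4)\,g_i(B_i/4)$. For all large $D$ there is a piecewise continuous $d$ with $|d|\le D$ for which (20) gives $\|u\|_\infty\ge B_r/3$. In particular, for some $c>0$, this peak is at least*

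- *$cD^{2^{r-1}}$ for every choice of the $h_i$;*
- *$cD^{3^{r-1}}$ for the functions of [1];*
- *the $(r-1)$-fold iterated exponential of $cD$ for the functions of [3].*

*Proof.* Put $R=\max_iR_i$, $a_i=h_i(e_i)$, $e_{r+1}=0$ and $p_1=d$. The closed loop is
$$\dot e_i=p_i-a_i+e_{i+1},\qquad p_{i+1}:=\dot a_i=g_i(a_i)\dot e_i.\tag{21}$$
If $|p_i|\le\beta$ on $[0,T]$, then on this interval
$$|a_i|\le\beta+R,\qquad|\dot e_i|\le2\beta+2R.\tag{22}$$
In particular, the solution stays in a compact subset of its domain as long as $|d|\le D$.

Each $g_i$ is even, and on $[0,\infty)$ it is nondecreasing with $g_i(a)\ge a/R$. Hence $B_{i+1}\ge B_i^2/(16R)$. Let $\delta_j=16^{j-r-1}$ and $D>36rR/\delta_1$. Then $B_1\le\dots\le B_{r+1}$ and $R\le\delta_jB_j$.

***Step 1:*** *The disturbance.* There are $r$ phases. In phase $j$ we impose
$$\dot e_j=\delta_jB_j\min\{1,\ g_j(B_j/4)/g_j(a_j)\}$$
until $a_j=B_j/3$. Solving (21) successively for $p_j,\dots,p_1$ defines the required $d$ as a continuous function of the state. We take a solution of the resulting equation and use the signal $d(t)$ that it generates.

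We claim that $|p_j|\le\delta_jB_j$ before phase $j$. For $j=1$ there is nothing to prove. If the claim holds for $j$, then (22) gives $|a_j|\le B_j/4$ and $|\dot e_j|\le4\delta_jB_j$ before phase $j$. Thus, both before and during this phase,
$$|p_{j+1}|\le4\delta_jB_j\,g_j(B_j/4)=\delta_{j+1}B_{j+1},$$
which is the claim for $j+1$.

In phase $j$, the value $a_j=B_j/4$ is therefore reached within time $2R/(\delta_jB_j)$. From then on $\dot a_j\ge\delta_jB_j^2/(4R)$. So the phase lasts at most $3R/(\delta_jB_j)$.

***Step 2:*** *Admissibility.* In phase $j$ we have $|a_j|\le B_j/3$, and so $|p_j|\le B_j$. As long as $a_i\in[B_i/4,B_i/2]$ for all $i<j$, downward induction in (21) gives
$$|p_i|\le\frac{B_{i+1}}{g_i(B_i/4)}+\frac{B_i}2+R\le B_i .$$
In particular $|d|\le D$. Up to the first failure of these inclusions, the change of $a_i$ after phase $i$ is at most
$$B_{i+1}\sum_{j>i}\frac{3R}{\delta_jB_j}\le\frac{3rR}{\delta_1}<\frac{B_i}{12}.$$
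Since $a_i=B_i/3$ at the end of phase $i$, no failure occurs. All phases are therefore completed, and at the end $|u|=a_r=B_r/3$. Afterwards we set $d=0$.

***Step 3:*** *The rates.* In general $B_{i+1}\ge cB_i^2$. For the functions of [1], $g_i(a)\ge ca^2$, so $B_{i+1}\ge c'B_i^3$. For those of [3], $g_i(a)\ge ce^{ca}$, so $B_{i+1}\ge e^{c'B_i}$ for large $D$. Iteration gives the three bounds. ∎

For $r\ge3$, no choice of error transformations in (20) therefore comes near the optimal growth.

## V. APPLICATIONS

### A. Rudder Demand of the Reentry Vehicle

For (2) with $|y_1|<\pi/2$, put $x=(y_0,-\tan y_1,y_2,y_3)$. We apply (7) with $r=4$, $N_1=1$ and $\lambda=1/\rho$.

**Theorem 5.** *Let $c_2c_5\ne0$, $|\Delta_i|\le\bar\Delta$, $\rho\in\mathcal B$, and let $y_{\rm ref}$ be bounded and Lipschitz. Assume that, for some $\mu<1$,*
$$|\dot\rho|+|\dot y_{\rm ref}|+|\Delta_0|\le\mu V.\tag{23}$$
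*Let $|y_1(0)|<\pi/2$, $|\varpi_i(0)|<1$ for all $i$, and $P_4(0)\le\Sigma_0$. Then the solution is global and bounded, the error stays in the funnel, $\sup_t|y_1(t)|<\pi/2$, and*
$$|u(t)|\le C/\rho(t)^3\qquad\text{for all }t\ge0.$$
*The constant $C$ depends only on $V,c_1,\dots,c_5,\bar\Delta,\mu,\bar\rho,\Sigma_0,L$.*

*Conversely, let the initial state, $y_{\rm ref}$ and $\Delta_1,\Delta_2,\Delta_3$ vanish, and fix a constant $\Delta_0>0$. There is $c>0$ such that, for all small constant $\rho$, every input that keeps the error in the funnel satisfies $\|u\|_\infty\ge c/\rho^3$.*

*Proof.* The vehicle has the form (3), with
$$G_1=V/\sqrt{1+x_2^2},\qquad G_2=c_2(1+x_2^2),\qquad G_3=1,\qquad G_4=c_5 .$$
Since $G_1$ degenerates for large $x_2$, we first bound $x_2$.

***Step 1:*** *The deflection angle.* We have $x_2=\kappa_1(\varpi_2/k_1-\varpi_1)$ and
$$\rho\dot\varpi_1=\frac{Vx_2}{\sqrt{1+x_2^2}}+\Delta_0-\dot y_{\rm ref}-\dot\rho\varpi_1 .$$
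If $k_1\ge4$, then $x_2$ and $\varpi_1$ have opposite signs and $|x_2|\ge\kappa_1/2$. By (23) there is $\kappa^*$, depending only on $\mu$ and $L$, such that $\varpi_1\dot\varpi_1<0$ whenever $\kappa_1\ge\kappa^*$. Hence $|x_2|\le2\kappa_1\le2\max\{\kappa^*,\Sigma_0\}$.

***Step 2:*** *The upper bound.* By Step 1, all $|G_i|$ are bounded above and away from zero. Also $|F_1|,|F_2|\le C$, and by (10),
$$|F_3|,|F_4|\le C(1+|x_3|)\le C(1+2Q_2\rho_3).$$
Moreover $\lambda\ge1/\bar\rho$, $\lambda\rho_i\ge\lambda^{i-1}$, $\rho_4\ge\lambda\rho_3$ and $|\dot\lambda|/\lambda^2=|\dot\rho|\le V$. Thus (14) holds with $\Sigma=\Sigma_0+V$ and a constant $K$ depending only on the listed quantities. Lemmas 1 and 2 give $P_4\le C$ and $|u|\le C\rho\lambda^4=C/\rho^3$. Boundedness and global existence follow as in Theorem 1.

***Step 3:*** *The lower bound.* Let $M=\|u\|_\infty$. For $t\le1$, Gronwall's inequality gives $|y_2|+|y_3|\le C(1+M)t$. Two further integrations in (2) give $|y_1|\le C(t+Mt^3)$. Hence
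$$y_0(t)\ge\Delta_0t-C(t^2+Mt^4).$$
At $t=2\rho/\Delta_0$, the requirement $y_0<\rho$ forces $\rho\le C(\rho^2+M\rho^4)$. For small $\rho$ this is the claim. ∎

Condition (23) is implied by the trade-off condition of [1, Theorem 1]. A rudder limit $M$ is never exceeded if $(C/M)^{1/3}\le\rho(t)\le\bar\rho$ for all $t$. For large $M$, no controller can improve the order $M^{-1/3}$ of this width.

### B. Error Feedback for Linear Plants

**Corollary 1.** *Let $\dot\xi=\mathsf A\xi+\mathsf Bu+d$, $y=\mathsf C\xi$ be a square minimum phase system with $\xi(0)=0$, strict relative degree $r\ge2$ and sign-definite $\Gamma=\mathsf C\mathsf A^{r-1}\mathsf B$. Some causal strategy attains $U$ if and only if (1) holds. In that case $U$ is attained by a model-free controller that measures only $y-y_{\rm ref}$.*

*Proof.* We use an input filter, as in [17], [18]. Let $x_1=y$ and $\dot x_i=-x_i+x_{i+1}$, $x_i(0)=0$ for $2\le i\le r$, where $x_{r+1}=u$. The variable $\zeta=\xi-\sum_{i=2}^r(\mathsf A+I)^{r-i}\mathsf Bx_i$ satisfies
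$$\dot\zeta=\mathsf A\zeta+(\mathsf A+I)^{r-1}\mathsf Bx_2+d,\qquad y=\mathsf C\zeta .$$
This system has the same state matrix as the plant, and its transfer function is $(s+1)^{r-1}$ times that of the plant. So it is minimum phase, with relative degree one and gain $\Gamma$. Its normal form is
$$\dot x_1=A_1x_1+A_2z+\Gamma x_2+d_1,\qquad\dot z=A_3x_1+A_4z+d_0,$$
where $A_4$ is Hurwitz and $d_0,d_1$ depend linearly on $d$.

Thus plant and filter together satisfy Assumption 2, and (7) uses only $e_1$ and the filter states. The proof of Theorem 3 applies: its lower bound uses $d=0$, and its upper bound is unaffected by a constant factor in $D$. ∎

### C. Sampled Implementation

**Corollary 2.** *Let Assumption 2 hold, with zero initial state, $\lambda\equiv1$ and the gauge (6). There are $c,C>0$ with the following property for all $D\ge2$. If $\alpha_r$ is sampled and held with period $\tau\le c/\big(D(\log D)^{r(1+\epsilon)}\big)$, then on $\mathcal D(D)$ the error stays in the funnel and $\|u\|_\infty\le C\Phi(D)$.*

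*Proof.* Take $K'$ from Step 3 of the proof of Theorem 1. Let $[0,T)$ be the maximal interval on which the solution stays in $\mathcal O$ and $|u-\alpha_r|\le\nu_r\rho_r/(8K'^2)$.

On this interval Lemma 1 gives $P_r\le CD$, and hence $Q_r\le C(\log D)^{r(1+\epsilon)}$. It also bounds $\dot\varpi_r$, $\dot N_r$ and $\frac d{dt}\log(\nu_r\rho_r)$ by $\Omega=CD(\log D)^{r(1+\epsilon)}$. Since $\alpha_r=-\nu_r\rho_rN_r\varpi_r$, we obtain
$$|u-\alpha_r|\le3\Omega\tau e^{\Omega\tau}\nu_r\rho_r .$$
For small $c$ this is at most half the permitted mismatch. The mismatch is continuous between sampling instants and is reset to zero at them. If $T$ were finite, the graph would lie in a compact subset of $\mathcal O$ and both conditions would persist beyond $T$. Hence $T=\infty$, and Lemma 2 gives the input bound. ∎

This period is optimal up to the logarithmic factor. For $D\ge\bar\rho$, a controller that sees only samples of the reference needs $\tau<2\bar\rho/D$. Otherwise the reference can move by $\pm\bar\rho$ and return between two samples.

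## VI. CONCLUSION

For strict-feedback plants satisfying Assumption 2, condition (1) describes exactly the input growth with which a funnel can be guaranteed under maneuvers and disturbances of unknown size. A memoryless, model-free controller attains every admissible growth rate. The much larger peaks of the recursion (20) on a chain of integrators are therefore caused by that design and not by the performance requirement. For the RV model, the optimal rudder demand scales with the inverse cube of the funnel width.

These results concern growth rates. The constants have not been optimized, no simulation is reported, and we make no claim that the bounds certify a realistic rudder limit. Sharp constants, measurement noise, and the corresponding criteria for smoother references and disturbances remain to be studied.

## REFERENCES

[1] Z. Guo, X. Gu, Y. Han, J. Guo, and T. Berger, "Maneuvering tracking algorithm for reentry vehicles with guaranteed prescribed performance," arXiv:2308.00367, 2023.

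[2] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[3] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, pp. 1217–1226, 2014.

[4] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," *Annu. Rev. Control*, vol. 60, 101024, 2025.

[5] N. Hopfe, A. Ilchmann, and E. P. Ryan, "Funnel control with saturation: Linear MIMO systems," *IEEE Trans. Autom. Control*, vol. 55, pp. 532–538, 2010.

[6] D. Liberzon and S. Trenn, "The bang-bang funnel controller for uncertain nonlinear systems with arbitrary relative degree," *IEEE Trans. Autom. Control*, vol. 58, pp. 3126–3141, 2013.

[7] T. Berger, H. H. Lê, and T. Reis, "Funnel control for nonlinear systems with known strict relative degree," *Automatica*, vol. 87, pp. 345–357, 2018.

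[8] P. K. Mishra and P. Jagtap, "Approximation-free control for unknown systems with performance and input constraints," arXiv:2304.11198, 2023.

[9] T. Berger, "Input-constrained funnel control of nonlinear systems," arXiv:2202.05494, 2022.

[10] P. S. Trakas and C. P. Bechlioulis, "Output feedback adaptive performance control," arXiv:2608.15758, 2026.

[11] Y. Dong, Z. Guo, and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

[12] M. Nagumo, "Über die Differentialgleichung $y''=f(x,y,y')$," *Proc. Phys.-Math. Soc. Japan*, vol. 19, pp. 861–866, 1937.

[13] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, vol. 33, pp. 151–194, 2021.

[14] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, pp. 243–246, 1983.

[15] T. A. Aforozi and G. A. Rovithakis, "Prescribed performance tracking for uncertain MIMO pure-feedback systems with unknown and partially nonconstant control directions," *IEEE Trans. Autom. Control*, vol. 69, pp. 7285–7292, 2024.

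[16] P. Krishnamurthy and F. Khorrami, "Dynamic high-gain scaling: State and output feedback with application to systems with ISS appended dynamics driven by all states," *IEEE Trans. Autom. Control*, vol. 49, pp. 2219–2239, 2004.

[17] A. Ilchmann, E. P. Ryan, and P. Townsend, "Tracking control with prescribed transient behaviour for systems of known relative degree," *Syst. Control Lett.*, vol. 55, pp. 396–406, 2006.

[18] J. Schaa and T. Berger, "Funnel control with input filter for nonlinear systems with arbitrary relative degree," arXiv:2605.19777, 2026.
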